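\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dt}{{\Delta t}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\bzeta}{{\boldsymbol{\zeta}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
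\newcommand{\br}{\mathbf{r}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\proofpart}[2]{\par\medskip\noindent(#1) \textit{#2.}\ }

\begin{document}
\title{On the optimal size of time-continuous latent dynamics models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many weights a \textit{latent dynamics model}, made of an encoder, a latent neural ODE and a decoder, needs in order to reproduce the solution of a parameterized dynamical system within a tolerance $\eps$ on every time grid with steps at most $\tau$. For ReLU networks, $p$ parameters, a fixed full order dimension and a Lipschitz solution map, the worst-case size is of order $\log(1/\eps)+(\tau\eps^{-(p+1)})^{1/2}$. We find the exact order for every H\"older smoothness $s\ge1$; when $s>p+1$, causality produces an additional term. The upper bound holds with latent dimension $7p+5$, for the usual explicit Runge-Kutta schemes and for nonuniform grids. It strengthens the approximation theorem of Farenga, Fresca, Brivio and Manzoni: the perfect embedding assumption is removed, the step threshold can be prescribed, the encoder has logarithmic size, and the exponent of the total size is at least halved. The main tool is a ReLU vector field whose discretizations all carry out the same given recurrence, whatever their steps. We also show that, among models with a polynomial dynamic range, the optimal size is of order $\eps^{-(p+1)/(2s)}$, so that the further gain from small steps has an unavoidable cost in conditioning.
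\end{abstract}

\section{Introduction}
The semi-discretization of a time-dependent parameterized PDE yields a full order model (FOM) whose dimension $N$ is usually too large for repeated simulation. Reduced order models based on deep learning replace it by three networks. An encoder compresses the initial datum, a neural ODE evolves the resulting $n$ latent variables, and a decoder returns to the full order space. Since the latent evolution is a differential equation, one expects to be able to run the same networks on many different time grids.

Farenga, Fresca, Brivio and Manzoni \cite{FFBM} formalized this architecture as a \textit{latent dynamics model} (LDM), and this expectation as the \textit{time-continuous approximation} property. Their main result \cite[Theorem 3.5]{FFBM} assumes a \textit{perfect embedding}, that is, an exact and sufficiently regular latent representation of the FOM. For a problem with $p$ parameters and a tolerance $\eps$, it provides an encoder, a dynamics network and a decoder with
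\begin{equation}\label{eq:old}
O(n\eps^{-N}),\qquad O(n\eps^{-(p+1)}),\qquad O(N\eps^{-n})
\end{equation}
active weights, respectively, whose error is at most $\eps$ for all time steps below some threshold. They observe that the first bound becomes $O(n\eps^{-p})$ if the encoder is replaced by a network reading the parameters.

This leaves open whether the embedding is needed, which exponents are optimal, and how the size depends on the threshold. Moreover, the dynamics network in that theorem does not depend on the latent state, so that time stepping is a quadrature and the feedback of a neural ODE plays no role.

\subsection{Contributions}
We treat the threshold $\tau$ as a second prescribed quantity, next to $\eps$, and obtain the following results.
\begin{itemize}
\item For solution maps of H\"older smoothness $s\ge1$ and fixed $N>7p+5$, the worst-case minimal number of weights of a ReLU model with $n<N$ is of order
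\begin{equation}\label{eq:law}
\log\frac1\eps+\tau^{1/2}\eps^{-\frac{p+1}{2s}}+\mathbf 1_{\{s>p+1\}}\Big(\frac\tau\eps\Big)^{\frac{p}{2(s-1)}},
\end{equation}
uniformly in $\tau\in(0,1]$ (Theorem \ref{thm:main}). No embedding is assumed, and the upper bound is at most linear in $N$.
\item A ReLU recurrence can be turned into a neural ODE of comparable size, whose explicit Runge-Kutta (RK) discretizations perform one iteration per time $O(\tau)$ on \textit{every} grid with steps at most $\tau$ (Proposition \ref{prop:sim}).
\item For models that tolerate latent perturbations of polynomially small relative size, the optimal order is $\eps^{-(p+1)/(2s)}$ (Theorem \ref{thm:stable}). It is attained with a state-independent dynamics, as in \cite{FFBM}, and with no restriction on the step.
\end{itemize}
Table \ref{tb} compares the bounds in the Lipschitz case, which contains the setting of \cite{FFBM}. As in that work, the results concern the existence of networks with real weights, and not their training.

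\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
 & Perfect embedding & Threshold & Encoder & Total size\\ \midrule
\cite[Theorem 3.5]{FFBM} & assumed & not specified & $O(\eps^{-N})$ & $O(\eps^{-N}+\eps^{-(p+1)}+\eps^{-n})$\\
Theorem \ref{thm:main} & not assumed & $\tau=1$ & $O(\log(1/\eps))$ & $\Theta(\eps^{-(p+1)/2})$\\
Theorem \ref{thm:main} & not assumed & $\tau=\eps$ & $O(\log(1/\eps))$ & $\Theta(\eps^{-p/2})$\\
Theorem \ref{thm:main} & not assumed & $\tau=\eps^{p+1}$ & $O(\log(1/\eps))$ & $\Theta(\log(1/\eps))$\\ \bottomrule
\end{tabular}
\caption{\textit{Active weights} for $s=1$, fixed dimensions and unit time horizon.}\label{tb}
\end{table}

Section 2 fixes the setting and Section 3 builds the model. Section 4 contains the two theorems, and Section 5 discusses what remains open. Three auxiliary lemmas are proved in the appendix.

\subsection{Literature review}
\paragraph{Approximation theory of reduced order models.}
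Complexity bounds for regression-based autoencoder models are given in \cite{FMZ,BFFM}. The theorem of \cite{FFBM} has been adapted to encoder-free and meshless architectures by Tomada, Pichi and Rozza \cite{TPR1,TPR2}, and Farenga and Manzoni \cite{FM} prove a continuous-time approximation result for learned velocity fields. Ballini et al.\ \cite{Ballini} study exact latent representations and note that time and parameters can serve as latent coordinates, which we also use. We know of no earlier matching bounds relating the size of an LDM to its step threshold.

\paragraph{Feedforward networks.}
Deep ReLU networks approximate $s$-smooth functions of $d$ variables with about $\eps^{-d/(2s)}$ weights, and this exponent is optimal (Yarotsky \cite{Y18}, Yarotsky and Zhevnerchuk \cite{YZ}). Thus the exponent in \eqref{eq:law} at $\tau=1$ is theirs, while for $\tau\to0$ our models are smaller than any feedforward ReLU surrogate can be in the worst case. From this literature we borrow digit extraction \cite{BMM}, the coding of neighboring Taylor polynomials by bounded corrections \cite{KT,YZ}, and medians over shifted partitions \cite{LSYZ}. Our counting argument follows Goldberg and Jerrum \cite{GJ}; see \cite{KS} for recurrent networks.

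\paragraph{Recurrent and looped networks.}
Iteration can replace weights. Zhang, Lu and Zhao \cite{ZLZ} approximate Lipschitz functions by $O(\eps^{-d})$ compositions of a network of fixed size. Fixed recurrences converging to a given function are constructed in \cite{AHB}, with sharp rates in \cite{AllTime}, and a sharp trade-off between stored modules and calls is obtained in \cite{Loops}. These are the closest quantitative results to ours. They concern a static target and one exact update map, which is an Euler step for one particular step size. An LDM has to be accurate along the whole trajectory, from the first step on, and for steps that it does not know. Sections \ref{sec:rec} and \ref{sec:sim} deal with these two requirements.

\paragraph{Computation by differential equations.}
Storing a string in a Cantor-type expansion is an idea of Siegelmann and Sontag \cite{SS}, and iterating a map by an ODE with two alternating registers is due to Branicky \cite{Bra}. Bournez \cite{Bou} studies the step size as a resource in such simulations. We combine Branicky's scheme with homogeneous coordinates, a device familiar from the M\"obius integrators of Schiff and Shnider \cite{SchS}, so that the precision of the simulation is not limited by the step.

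\section{Towards a quantitative notion of time-continuity}
\subsection{Problem formulation}
We write $N$ and $p\ge1$ for the dimensions called $N_h$ and $n_\mu$ in \cite{FFBM}, and consider the FOM
\begin{equation}\label{eq:FOM}
\dot\bu(t;\bmu)=\mathbf f_h(t,\bu(t;\bmu);\bmu),\qquad \bu(0;\bmu)=\bu_0(\bmu)\in\R^N,\qquad t\in[0,1],\quad\bmu\in\cP=[0,1]^p.
\end{equation}
The symbol $|\cdot|$ denotes the maximum norm; Euclidean error bounds follow on replacing $\eps$ by $\eps/\sqrt N$. Given $s\ge1$, let $r=\lceil s\rceil-1$. We denote by $\cU^s$ the set of maps $\bu:[0,1]\times\cP\to\R^N$ whose partial derivatives of order at most $r$ are bounded by $1$, those of order $r$ being $(s-r)$-H\"older with constant $1$.

Our only assumption is $\bu\in\cU^s$. A Lipschitz solution map on any compact set of times and parameters, as used in \cite{FFBM}, reduces to the case $s=1$ by componentwise Lipschitz extension and rescaling. Conversely, every smooth $\bu$ solves \eqref{eq:FOM} with $\mathbf f_h=\partial_t\bu$. We set
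\begin{equation}\label{eq:v}
\bv(t;\bmu)=\bu(t;\bmu)-\bu_0(\bmu),\qquad\text{so that}\quad|\bv(t;\bmu)|\le t.
\end{equation}

\paragraph{Networks.}
Let $\sigma(y)=\max\{y,0\}$. As in \cite{Y17}, each hidden unit of a network applies $\sigma$ to an affine function of the inputs and of earlier units, and the outputs are affine functions of inputs and units. The \textit{size} is the number of active (nonzero) weights, biases included. We use intermediate affine quantities freely, since writing each of them as $\sigma(y)-\sigma(-y)$ multiplies the total size by at most $4$.

\paragraph{Integration schemes.}
We fix an explicit RK scheme with $S$ stages and increment function $\Phi$. We assume that its weights sum to $1$, that its nodes lie in $[0,1]$, and that its stability polynomial satisfies
\begin{equation}\label{eq:adm}
\mathcal R(x)\ge1+x\qquad\text{for }x\ge0.
\end{equation}
Condition \eqref{eq:adm} holds if the tableau is nonnegative, or if the order equals $S$. Thus the Euler, Heun and classical fourth-order methods are covered, as are both Ralston schemes used in \cite{FFBM}. Unless indicated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $p,s,S$.

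\subsection{Time-continuous accuracy}
A \textit{model} of latent dimension $n$ is a triple of networks $\Psi:\R^N\to\R^n$, $\mathbf f:\R\times\R^n\times\R^p\to\R^n$, $\Psi':\R^n\to\R^N$. Its size is the sum of their sizes. On a grid $0=t_0<t_1<\dots<t_{k_*}\le1$ with steps $\Dt_k=t_{k+1}-t_k$, it computes
\begin{equation}\label{eq:ldm}
\bz^0=\Psi(\bu_0(\bmu)),\qquad \bz^{k+1}=\bz^k+\Dt_k\,\Phi(t_k,\bz^k;\Dt_k,\mathbf f,\bmu),\qquad\hat\bu^k(\bmu)=\Psi'(\bz^k).
\end{equation}
For constant steps this is the $\Delta\mathrm{LDM}_\theta$ of \cite{FFBM}. No network receives the step size, and the decoder sees only the latent state.

\begin{definition}[Accuracy up to a threshold]
A model is \textit{$(\eps,\tau)$-accurate} for $\bu$ if $|\bu(t_k;\bmu)-\hat\bu^k(\bmu)|\le\eps$ for all $\bmu\in\cP$, at all nodes of all grids with steps at most $\tau$. It is $(\eps,\tau)$-accurate \textit{on uniform grids} if this holds for the grids $t_k=k\Dt\le1$, with any real $\Dt\in(0,\tau]$.
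\end{definition}

The second notion is the one in \cite[Theorem 3.5]{FFBM}. Our main theorem gives upper bounds for the first and lower bounds for the second. Throughout, $\eps\le1/2$, and we put
\begin{equation}\label{eq:Q}
Q(\eps,\tau)=\tau\eps^{-\frac{p+1}{s}}+\mathbf 1_{\{s>p+1\}}\Big(\frac\tau\eps\Big)^{\frac p{s-1}},\qquad
\cW(\eps,\tau)=\sqrt{NQ(\eps,\tau)}+N\log\frac1\eps+N\tau\eps^{-\frac1s}.
\end{equation}
The second term of $Q$ is absent when $s\le p+1$.

\section{Construction of the latent dynamics}
We proceed in three layers. We first compress the initial datum, then represent $\bv$ by a recurrence in discrete time, and finally embed the recurrence in a neural ODE.

\subsection{Elementary networks and the initial datum}
For $b\ge0$, the function $\clip(y,b)=\sigma(y+b)-\sigma(y-b)-b$ is the projection of $y$ onto $[-b,b]$; on vectors it acts componentwise. Minima, maxima and medians of boundedly many numbers are networks of size $O(1)$. If more than half of some numbers lie in an interval, so does their median. A continuous piecewise linear function of one variable with $k$ breakpoints has size $O(k+1)$. We also need the following facts, proved in Appendix \ref{app}.

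\begin{lemma}\label{lem:el}
Let $M\ge1$ be an integer and $\gamma\in(0,1)$. There are networks of size $O(M)$, uniformly in $\gamma$, computing
\begin{enumerate}[(a)]
\item from $(y,w)$, the binary digits of $\lfloor y/w\rfloor$, whenever $w\ge1$, $0\le y/w<2^M$ and the fractional part of $y/w$ is at most $1-\gamma$;
\item $y/w$ within $2^{-M}$, whenever $w\ge2^{-M}$ and $|y/w|\le2^M$;
\item $yw$ within $2^{-M}$, whenever $|y|,|w|\le2^M$.
\end{enumerate}
Moreover, for $a\in\R$ and $\omega>0$, the function $\dist(t,a+2\omega\Z)$ on $[0,1]$ has size $O(\log(2+1/\omega))$.
\end{lemma}

\begin{lemma}\label{lem:enc}
For $\bu\in\cU^s$ there are networks $\Psi_0:\R^N\to\R^{2p+1}$ and $\Psi_0':\R^{2p+1}\to\R^N$ of size $O(N\log(1/\eps))$, with $|\Psi_0|\le(5/\eps)^N$, such that $|\Psi_0'(\bc)-\bu_0(\bmu)|\le\eps$ whenever $\bmu\in\cP$ and $|\bc-\Psi_0(\bu_0(\bmu))|\le1/4$.
\end{lemma}

\subsection{Discrete-time representation}\label{sec:rec}
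\begin{definition}[Recurrent representation]\label{def:rec}
Consider networks $E:\R^p\to[1,2^M]^m$, $G:\R^m\to[1,2^M]^m$ and $D:\R^m\times\R\times\R^p\to\R^N$, and let $\bx_0(\bmu)=E(\bmu)$, $\bx_{j+1}(\bmu)=G(\bx_j(\bmu))$. They form a \textit{recurrent representation} of $\bv$, with period $\omega$, precision $M$ and tolerance $\eps$, if
\[
|D(\bx,t,\bmu')-\bv(t;\bmu)|\le\eps
\]
whenever $j\ge0$, $\bmu\in\cP$, $t\in[0,1]\cap[(j-1)\omega,(j+2)\omega]$, $|\bx-\bx_j(\bmu)|\le2^{-M}$ and $|\bmu'-\bmu|\le2^{-M}$.
\end{definition}

At time $t$ only about $t/\omega$ iterations have been performed. The description of $\bv$ must therefore be read in the order in which it is needed.

\begin{proposition}\label{prop:rec}
Let $\bu\in\cU^s$ and $\omega\ge\eps^{p+1}$. Then $\bv$ has a recurrent representation with period $\omega$, tolerance $\eps$ and $m=2p+1$, whose precision and total size are $O(\cW(\eps,\omega))$.
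\end{proposition}

\begin{proof}
Let $\delta=2^{-L}$ and $\eta=\delta^s$. We shall obtain an error at most $C_1\eta$, with $C_1$ depending only on $p,s$, and we take the least $L\ge1$ with $C_1\eta\le\eps$. Thus $\eta\asymp\eps$ and $L\asymp\log(1/\eps)$. All polynomials below are in $(t,\bmu)$, of total degree at most $r$. There are five parts.

\proofpart{i}{A causal polynomial expansion}
Let $i_0=0$ if $s>1$, and $i_0=L$ if $s=1$. For the \textit{levels} $i_0\le i\le I:=L+2^L-1$ define
\[
T_i=\delta\,2^{-(L-i)(s-1)},\quad h_i=2^{-i}\quad(i\le L),\qquad\quad T_i=(i-L+1)\delta,\quad h_i=\delta\quad(i\ge L).
\]
Then $T_{i_0}=\eta$, $T_I=1$, and $T_ih_i^{s-1}=\eta$ for $i\le L$. Put $J_{i_0}=[0,T_{i_0}]$, $J_i=[T_{i-1},T_i]$ for $i>i_0$, and $J_i^+=J_i\cup J_{i+1}$, with $J_{I+1}=\emptyset$. A \textit{cell} of level $i$ is a half-open dyadic cube $K\subset[0,1)^p$ of side $h_i$. We denote its lower corner by $\bmu_K$, the cell of level $i-1$ containing it by $K'$, and we put $K^+=\{\bmu\in\cP:\dist(\bmu,K)\le h_i\}\subset(K')^+$. The \textit{chart} $\xi$ of $(i,K)$ is given by
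\[
\xi_0=2^{\lfloor\log_2(1/T_i)\rfloor}t\quad(i\le L),\qquad\xi_0=2^Lt-(i-L)\quad(i\ge L),\qquad(\xi_1,\dots,\xi_p)=\frac{\bmu-\bmu_K}{h_i}.
\]
It has integer coefficients and is bounded by $C$ on $J_i^+\times K^+$. It maps $J_i\times K$ onto a box in $[0,1]^{p+1}$ with sides at least $c$.

For $i>i_0$ there is a polynomial $\Pi_{i,K}$ with $|\bv-\Pi_{i,K}|\le C\eta$ on $J_i^+\times K^+$. For $i>L$ take a Taylor polynomial of $\bv$. If $i\le L$, then $s>1$, and the box $[0,T_{i+1}]\times K^+$ has diameter $O(h_i)$. Integrate from $0$ to $t$ a Taylor polynomial of $\partial_t\bu$ of degree $r-1$ on this box; the error is at most $CT_{i+1}h_i^{s-1}\le C\eta$.

We now define $\R^N$-valued polynomials $P_{i,K}$ with integer coefficients. Set $P_{i_0,K}=0$. For $i>i_0$, expand $\eta^{-1}\Pi_{i,K}-P_{i-1,K'}$ in the monomials $\xi^\alpha$ of the chart of $(i,K)$, round the coefficients to the nearest $\mathbf n_\alpha\in\Z^N$, and let
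\begin{equation}\label{eq:corr}
P_{i,K}=P_{i-1,K'}+\textstyle\sum_\alpha\mathbf n_\alpha\xi^\alpha.
\end{equation}
The coefficients of $P_{i,K}-\eta^{-1}\Pi_{i,K}$ in this chart are at most $1/2$, so errors do not accumulate:
\begin{equation}\label{eq:loc}
|\bv-\eta P_{i,K}|\le C\eta\quad\text{on }J_i^+\times K^+.
\end{equation}
For $i=i_0$ this follows from \eqref{eq:v}. By \eqref{eq:loc} at level $i-1$, the polynomial being rounded is $O(1)$ on $J_i\times K$. Equivalence of norms on polynomials then gives $|\mathbf n_\alpha|\le C$.

\proofpart{ii}{Programs}
Divide $[0,1)^p$ into dyadic \textit{blocks} of side $2^{-\beta}$, where $\beta\in\{0,\dots,L\}$ is chosen below. Each block meets $n_i=\max\{1,(2^{-\beta}/h_i)^p\}$ cells of level $i$. Given $\bnu\in\{0,\dots,2^L-1\}^p$, consider a machine with a current chart $\xi$, an associated cube $K$ of side $h$, and an $\R^N$-valued polynomial $P$. Its $O(N)$ integer registers hold the coefficients, in the variables $(t,\bmu)$, of all $\xi^\alpha$ and of $P$, together with $H=h/\delta$ and $\mathbf g=\bnu-\bmu_K/\delta$. Its operations are:
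\begin{itemize}
\item halve $\xi_0$, or subtract $1$ from it;
\item halve the side of $K$, keeping its lower corner, or move $K$ by $\pm h$ along an axis;
\item add $\pm\xi^\alpha$ to one component of $P$, provided that $\delta\bnu\in K$.
\end{itemize}
There are $\lambda=O(N)$ operations. Each applies a fixed linear map to $O(1)$ registers, in the last case subject to a condition whose indicator is $\sigma\big(1-\sum_{a=1}^p[\sigma(-g_a)+\sigma(g_a-H+1)]\big)$. An \textit{instruction} is a string of $\lambda$ bits saying which operations to perform, in a fixed order.

To each block $B$ we assign a \textit{program}, that is, a list of instructions. The machine starts with $P=0$, in the chart of the cell of level $i_0$ containing the lower corner of $B$. For $i=i_0+1,\dots,I$ it does the following. With $O(1)$ instructions it passes to the chart of the cell of level $i$ containing that corner. It then walks through the $n_i$ cells meeting $B$ along a snake path, adds the correction \eqref{eq:corr} of each cell with $O(1)$ instructions, and walks back. After padding with empty instructions, level $i$ takes exactly $C_0n_i$ instructions, for a fixed integer $C_0$. The program does not depend on $\bnu$. Its length and all register values are bounded by $2^{CL}$.

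Suppose that $\delta\bnu\in B$, and let $K_i$ be the cell of level $i$ containing $\delta\bnu$. Only the corrections of these cells take effect. Hence, during level $i$, the polynomial $P$ differs from $P_{i-1,K_{i-1}}$ by a combination, with bounded coefficients, of the monomials of the chart of $(i,K_i)$.

\proofpart{iii}{The schedule}
Let $\ell:\R\to\R$ be continuous, zero for $t\le T_{i_0}$, constant for $t\ge1$, and increasing linearly by $C_0n_i$ on each $J_i$ with $i>i_0$. It has $O(L)$ breakpoints. If $t\in J_i$, $i>i_0$, and $k$ is an integer with $|k-\ell(t)|<1$, then $\ell(T_{i-1})\le k\le\ell(T_i)$; if $t\in J_{i_0}$, then $k=0$. By (ii) and \eqref{eq:loc}, after $k$ instructions of the program of the block containing $\delta\bnu$,
\begin{equation}\label{eq:inv}
|\eta P(t,\bmu)-\bv(t;\bmu)|\le C\eta\qquad\text{if }(t,\bmu)\in[0,1]\times\cP,\quad|k-\ell(t)|<1,\quad|\bmu-\delta\bnu|\le\delta.
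\end{equation}
We claim that
\begin{equation}\label{eq:R}
R:=2+\Big\lceil\sup_t\big(\ell(t+3\omega)-\ell(t)\big)\Big\rceil\le C\big(L+2^{-\beta p}Q(\eps,\omega)\big).
\end{equation}
The levels with $h_i>2^{-\beta}$ contribute at most $C_0L$ in total. On the others, $\ell'=C_02^{-\beta p}h_i^{-p}/|J_i|$. For $i>L$ we have $h_i^{-p}/|J_i|=\delta^{-p-1}$. For $i_0<i\le L$ and $t\in J_i$, put $q=p/(s-1)$. Then $t\asymp T_i\asymp|J_i|$ and $h_i^{-p}=(T_i/\eta)^q$, so that $h_i^{-p}/|J_i|\le C\eta^{-q}t^{q-1}$. If $q\ge1$, this is at most $C\delta^{-p-1}$, because $t\le\delta$. If $q<1$, that is, $s>p+1$, its integral over any interval of length $3\omega$ in $(0,\infty)$ is at most $C(\omega/\eta)^q$. This proves \eqref{eq:R}.

\proofpart{iv}{Definition of the networks}
Add two registers, for the number $k$ of executed instructions and for the index $j$. Only indices $j\le1+1/\omega\le2^{CL}$ matter in Definition \ref{def:rec}. Shift all registers by a common power of two to make them positive, and concatenate them, with $O(L)$ binary digits each, into an integer $X\ge1$. Encode the unread bits $b_1,b_2,\dots$ of the program, continued by zeros, as
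\[
y=\textstyle\sum_{a\ge1}(2b_a+1)5^{-a}\in[1/4,3/4].
\]
A configuration is represented by the single number $x=X+y$. Lemma \ref{lem:el}(a), with $w=1$ and $\gamma=1/8$, recovers the registers and $y$ with size $O(NL)$. The next bit is $b_1=\sigma(5y-2)-\sigma(5y-3)$, and $5y-2b_1-1$ encodes the remaining ones. If $x$ is perturbed by at most $5^{-\lambda R}/8$, these formulas still return the registers and the next $\lambda R$ bits exactly.

An assignment $a\leftarrow a'$ conditional on a bit $\chi$ is implemented by $a\leftarrow a+\clip(a'-a,\Gamma_0\chi)$, where the constant $\Gamma_0$ bounds all increments that occur. Conjunctions of bits are minima. We therefore have a network $\mathrm{Run}$ of size $O(NL+NR)$ which, given $x$ and an integer $k'\in[k,k+R]$, advances the machine until $k'$ instructions have been executed. It consists of $R$ rounds, each of which reads and executes one instruction, and increments $k$, conditionally on the bit $\min\{1,k'-k\}$.

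The $m$ coordinates of $\bx_j$ are separate copies of the machine, each after $k_j=\lfloor\ell((j-1)\omega)\rfloor$ instructions. In copy $\iota\in\{0,\dots,m-1\}$, the network $E$ computes, componentwise,
\[
\bnu=\big\lfloor\min\{\bmu/\delta+\iota/m,\ 2^L-1\}\big\rfloor
\]
by Lemma \ref{lem:el}(a) with $\gamma=1/m$. Each component of $\bmu$ violates the hypothesis of that lemma for at most one $\iota$. So at least $p+1$ copies, which we call \textit{good}, obtain the correct $\bnu$, and it satisfies $|\bmu-\delta\bnu|\le\delta$. The number of the block containing $\delta\bnu$ is linear in the digits of $\bnu$. The initial value of $x$ is a linear function of $\bnu$ plus a function of this number, which we interpolate piecewise linearly. Thus $E$ has size $O(L+2^{\beta p})$.

In each copy, $G$ reads $j$, computes $k_{j+1}=\lfloor\ell(j\omega)\rfloor$, applies $\mathrm{Run}$, increments $j$ and repacks the configuration. The floor is exact for the finitely many relevant $j$ if $\gamma$ is small enough. The outputs of $E$ and $G$ are projected onto $[1,2^M]$, where $M=O(NL+NR)$ is large enough for this to leave good copies unchanged, and for $2^{-M}\le5^{-\lambda R}/8$.

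In each copy, and for $a=0,1,2$, the network $D$ computes $k'=\lfloor\ell(t)+a/3\rfloor$ with $\gamma=1/3$, applies $\mathrm{Run}$, and evaluates $\eta P(t,\bmu')$ within $\eta$. By Lemma \ref{lem:el}(c), the evaluation has size $O(NL)$. It then takes componentwise medians, first over $a$ and then over the copies.

\proofpart{v}{Error and size}
Let $j,t,\bx,\bmu,\bmu'$ be as in Definition \ref{def:rec}. At least two of the three values $k'$ are correct, and these satisfy $k_j\le k'\le k_j+R$ and $|k'-\ell(t)|<1$. In a good copy they lead to \eqref{eq:inv}. The coefficients of $P$ are bounded by $2^{CL}$, so that $|P(t,\bmu')-P(t,\bmu)|\le1$ after increasing $M$ by $O(L)$. Since good copies form a majority, the error of $D$ is at most $C_1\eta$.

Write $Q=Q(\eps,\omega)$. By \eqref{eq:R}, the precision and the size are $O(2^{\beta p}+NL+2^{-\beta p}NQ)$. Choose the largest $\beta\le L$ with $2^{\beta p}\le\max\{1,\sqrt{NQ}\}$. If $\beta<L$, then $2^{-\beta p}NQ\le2^p\sqrt{NQ}$. If $\beta=L$, then $2^{-\beta p}NQ=N\delta^pQ\le CN(1+\omega/\delta)$. In both cases the total is $O(\cW(\eps,\omega))$.
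\end{proof}

\subsection{From recurrences to time-continuous models}\label{sec:sim}
The map $G$ above is strongly expanding, so ordinary truncation errors would destroy its orbit. The following observation avoids them. For a constant $g$, every RK scheme applied to $\dot w=\Lambda w$, $\dot y=\Lambda wg$ conserves $y-wg$ exactly. By \eqref{eq:adm}, $w$ grows by a factor at least $1+\Lambda t$ in time $t$, on any grid. Hence, for large $\Lambda$, the ratio $y/w$ approaches $g$ as closely as desired, whatever the steps. ReLU networks can operate on such ratios because $\sigma$ is positively homogeneous.

\begin{proposition}\label{prop:sim}
Let $\bu\in\cU^s$, $\tau\in(0,1]$ and $\omega=4(4S+1)\tau$. Suppose that $\bv$ has a recurrent representation $(E,G,D)$ of total size $W_0$, with period $\omega$, precision $M$ and tolerance $\eps$. Then $\bu$ has a $(3\eps,\tau)$-accurate model of latent dimension $3p+3+2m$ and size
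\[
O\big(W_0+mM+(m+N)\log(1/\eps)+\log(2/\tau)\big),
\]
whose encoder has size $O(N\log(1/\eps))$.
\end{proposition}

\begin{proof}
Let $\kappa$ bound the moduli of the coefficients of the RK tableau. Induction on the stages gives the following fact.
\begin{itemize}
\item[$(*)$] If, in a step of length $\Dt$, each stage slope is at most $A$ times the corresponding stage value in norm, then the stage values and the new value are at most $(1+\kappa A\Dt)^S$ times the old value in norm.
\end{itemize}

\proofpart{i}{Definition of the latent dynamics}
Let $G^+(\by,w)$ be the network obtained from $G$ by multiplying every bias by a new input $w$. Then $G^+(\by,w)=wG(\by/w)$ for $w>0$, and $G^+(0,0)=0$. Stage values of $w$ may be negative, so we set $\hat G(\by,w)=G^+(\sigma(\by),\sigma(w))-G^+(\sigma(-\by),\sigma(-w))$. This gives
\begin{equation}\label{eq:hom}
\hat G(w\br,w)=wG(\br)\qquad\text{for all }w\in\R,\ \br\in[0,\infty)^m.
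\end{equation}
Define the writing intervals, the holding intervals and, for $i=0,1$, the gates by
\begin{gather*}
O_j=\big((j-\tfrac34)\omega,(j-\tfrac14)\omega\big),\qquad H_j=\big[(j-\tfrac14)\omega,(j+\tfrac54)\omega\big],\\
g_i(t)=\sigma\big(\tfrac\omega4-\dist(t,(i-\tfrac12)\omega+2\omega\Z)\big).
\end{gather*}
The gate $g_i$ is positive on $O_j$ and zero on $H_j$ for $j\equiv i\pmod2$, and these intervals cover $\R$. For constants $\Lambda,\Gamma>0$ consider, with $\by_0,\by_1\in\R^m$,
\begin{equation}\label{eq:ode}
\begin{cases}
\dot w=\Lambda w,& w(0)=1,\\
\dot\by_i=\Lambda\Big(\by_i+\clip\big(\hat G(\by_{1-i},w)-\by_i,\ \Gamma g_i(t)\big)\Big),\quad&\by_i(0)=E(\bmu),\quad i=0,1.
\end{cases}
\end{equation}
The right-hand side is bounded by a multiple of $|(w,\by_0,\by_1)|$ that is independent of $\Gamma$. By $(*)$, all nodal and stage values are then bounded independently of $\Gamma$, of $\bmu$ and of the grid. Once $\Lambda$ is fixed, we can thus choose $\Gamma$ so that
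\begin{equation}\label{eq:Gamma}
|\hat G(\by_{1-i},w)-\by_i|\le\Gamma/\Lambda\qquad\text{at all stages, on all grids.}
\end{equation}

\proofpart{ii}{Analysis of one writing interval}
Fix $\bmu$ and a grid with steps at most $\tau$. By \eqref{eq:adm}, $w^k\ge1+\Lambda t_k$. In a step on which $g_i$ vanishes, $\by_i$ and $w$ obey the same linear equation. A relation $\by_i=w\br$ is then preserved, both at the stages and at the next node.

Let $j\ge1$ and $i\equiv j\pmod 2$, and suppose that the grid reaches the right endpoint of $O_j$. Consider the steps that meet $O_j$. Since $\tau<\omega/2$, the gate $g_{1-i}$ vanishes on all of them, so that $\by_{1-i}=w\br$ throughout, for one vector $\br$. Assume that $\br\in[0,\infty)^m$, and let $\be=\by_i-wG(\br)$. This is a linear function of the state. By \eqref{eq:hom}, it follows the RK recursion for
\[
\dot\be=\Lambda\big(\be-\clip(\be,\Gamma g_i(t))\big).
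\]
The slopes are at most $\Lambda|\be|$ in norm and, by \eqref{eq:Gamma}, they vanish at stages where $g_i\ge1/\Lambda$.

For $\Lambda>4/\omega$, the interval $O_j$ consists of a core, on which $g_i\ge1/\Lambda$, and two margins of length $1/\Lambda$. Steps contained in the core leave $\be$ unchanged. By $(*)$, the steps contained in the closed margins together multiply $|\be|$ by at most $\exp(2\kappa S)$. Any other step has an endpoint of a margin in its interior. There are at most four such steps, each contributing a factor at most $(1+\kappa\Lambda)^S$.

On the other hand, the steps considered cover a length at least $\omega/2=2(4S+1)\tau$. They therefore contain $4S+1$ disjoint groups of consecutive steps, each of total length in $[\tau,2\tau)$. By \eqref{eq:adm}, each group multiplies $w$ by at least $\Lambda\tau$, and no step decreases $w$. Hence the values of the ratio $\by_i/w$ before and after these steps satisfy
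\begin{equation}\label{eq:contr}
|\br_{\rm new}-G(\br)|\le\theta\,|\br_{\rm old}-G(\br)|,\qquad\theta=\frac{\exp(2\kappa S)\,(1+\kappa\Lambda)^{4S}}{(\Lambda\tau)^{4S+1}}.
\end{equation}
The factor $\theta$ is independent of the grid and tends to $0$ as $\Lambda\to\infty$.

\proofpart{iii}{Tracking of the recurrence}
For $j\ge-1$ and $i\equiv j\pmod2$, the ratio $\by_i/w$ takes one value $\br_j$ at all nodes in $H_j$. Setting $\bx_{-1}=\bx_0$, we have $\br_{-1}=\bx_{-1}$ and $\br_0=\bx_0$. As long as the earlier errors are at most $1$, the earlier ratios lie in $[0,2^M+1]^m$, and \eqref{eq:contr} gives
\[
|\br_j-\bx_j|\le\operatorname{Lip}(G)\,|\br_{j-1}-\bx_{j-1}|+2^M\theta,\qquad j\ge1.
\]
Only indices $j\le1+1/\omega$ occur. By induction, we can fix $\Lambda\ge2^{2M+2}/\eps$ so large that, for all $\bmu$ and all grids with steps at most $\tau$,
\begin{equation}\label{eq:track}
|\by_i^k/w^k-\bx_j(\bmu)|\le2^{-M-2}\qquad\text{if }t_k\in H_j,\quad i\equiv j\pmod2.
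\end{equation}

\proofpart{iv}{Encoder and dynamics network}
The encoder has no access to $\bmu$, so we use the shifted variables $\tilde\by_i=\by_i-E(\bmu)$. The latent state and its initial value are
\[
\bz=(\bc,\vartheta,\bzeta,\tilde\by_0,\tilde\by_1,w)\in\R^{2p+1}\times\R\times\R^p\times\R^m\times\R^m\times\R,\qquad\Psi(\bu_0)=(\Psi_0(\bu_0),0,0,0,0,1),
\]
with $\Psi_0$ from Lemma \ref{lem:enc}. The network $\mathbf f$ prescribes $\dot\bc=0$, $\dot\vartheta=1$, $\dot\bzeta=\bmu$, together with the right-hand side of \eqref{eq:ode} evaluated at $\by_i=\tilde\by_i+E(\bmu)$. RK schemes commute with constant shifts, so \eqref{eq:track} remains valid. Moreover, $\bc^k=\bc^0$, $\vartheta^k=t_k$ and $\bzeta^k=t_k\bmu$.

\proofpart{v}{Decoder and final error bound}
By Lemma \ref{lem:el}(b), with precision $M+2+\lceil\log_2(1/\eps)\rceil$, the decoder computes approximations $\bx^{(i)}$ of $\tilde\by_i/w$ and $\bmu'$ of $\bzeta/\vartheta$. With $\rho=\dist(\vartheta,-\omega/2+2\omega\Z)$, it then forms
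\[
V_i=D(\bx^{(i)},\vartheta,\bmu'),\qquad V=V_0+\clip\big(V_1-V_0,\ \Gamma'\sigma(\tfrac\omega2-\rho)\big),\qquad\Psi'(\bz)=\Psi_0'(\bc)+\clip(V,\vartheta).
\]
Here $\Gamma'\omega/4$ is a bound for $|V_1-V_0|$ on the bounded set of reachable states.

Let $t_k\ge\eps$. Then $|E(\bmu)|/w^k\le2^M/(\Lambda\eps)\le2^{-M-2}$. By \eqref{eq:track} and Definition \ref{def:rec}, $V_i$ is within $\eps$ of $\bv(t_k;\bmu)$ whenever $g_i(t_k)=0$; for $t_k\in H_{-1}$ we use the definition with $j=0$. The condition $g_i(t_k)=0$ means $\rho\ge\omega/4$ for $i=0$, and $\rho\le3\omega/4$ for $i=1$. Now $V=V_0$ if $\rho\ge\omega/2$, and $V=V_1$ if $\rho\le\omega/4$. In the remaining case both $V_0$ and $V_1$ are accurate, and $V$ lies between them componentwise. Thus $|V-\bv(t_k;\bmu)|\le\eps$, and by \eqref{eq:v} the last projection does not increase this error.

If $t_k<\eps$, then $|\clip(V,t_k)-\bv(t_k;\bmu)|\le2\eps$ by \eqref{eq:v}. In either case Lemma \ref{lem:enc} gives a total error at most $3\eps$. The model contains boundedly many copies of $E$, $G$, $D$, $\Psi_0$, $\Psi_0'$ and of the distance function, $2m+p$ divisions, and $O(m+N)$ further weights. This gives the stated size.
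\end{proof}

\section{Approximation results}
\subsection{Optimal size}
The lower bounds use the following form of the counting argument of \cite{GJ}, proved in Appendix \ref{app}. Each weight involves at most two latent coordinates, and coordinates involved in no weight can be deleted or added at will. So a model of size at most $W$ may be assumed to have $n=2W$.

\begin{lemma}\label{lem:count}
Let $W\ge N$ and $n\le2W$. Associate with every model of latent dimension $n$ a list of $A$ real numbers, each computed from fixed inputs by a fixed sequence of affine operations and of at most $B\ge1$ evaluations of the networks of the model. As the model ranges over those of size at most $W$, the list takes at most $2^{CW(BW+\log(2A))}$ sign patterns in $\{-,0,+\}^A$.
\end{lemma}

We can now state the main result. The quantities $Q$ and $\cW$ are defined in \eqref{eq:Q}.

\begin{theorem}\label{thm:main}
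Let $p\ge1$ and $s\ge1$, and fix an RK scheme as in Section 2. There are $C,c,\eps_0>0$, depending only on $p,s,S$, such that the following holds for all $N\ge1$, $\eps\in(0,\eps_0]$ and $\tau\in(0,1]$.
\begin{enumerate}[(a)]
\item Every $\bu\in\cU^s$ has an $(\eps,\tau)$-accurate model of latent dimension $7p+5$ and size at most $C\cW(\eps,\tau)$, whose encoder has size at most $CN\log(1/\eps)$.
\item For some smooth $\bu\in\cU^s$ with $\bu_0=0$, every model that is $(\eps,\tau)$-accurate on uniform grids has size at least $c\sqrt{NQ(\eps,\tau)}$, whatever its latent dimension.
\item For some polynomial $\bu\in\cU^s$, every model with $n<N$ that is $(\eps,\tau)$-accurate on uniform grids has size at least $N^{-1}\log_2(1/\eps)-C_N$, where $C_N$ depends only on $N$ and $s$.
\end{enumerate}
Consequently, for fixed $N>7p+5$ and $\eps\to0$, the least size of an $(\eps,\tau)$-accurate model with $n<N$, in the worst case over $\cU^s$, has the order \eqref{eq:law}, uniformly in $\tau$.
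\end{theorem}

\begin{proof}
The last assertion follows from (a)--(c), because $\tau\eps^{-1/s}\le\sqrt{Q(\eps,\tau)}$. We prove (a)--(c) in four parts.

\proofpart{i}{Upper bound}
Accuracy for one threshold implies accuracy for all smaller ones, and $\cW(\eps,\eps^{p+1})=O(N\log(1/\eps))$. So we may assume that $\tau\ge\eps^{p+1}$. Apply Proposition \ref{prop:rec} with tolerance $\eps/3$ and $\omega=4(4S+1)\tau$, and then Proposition \ref{prop:sim}. The latent dimension is $3p+3+2(2p+1)=7p+5$, and $\log(2/\tau)=O(\log(1/\eps))$. This proves (a).

\proofpart{ii}{Lower bound away from the initial time}
Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^{p+1})$ with $\varphi(0)=1$. Let $1/h$ be an even integer, and tile $[\frac12,1]\times\cP$ by cubes of side $h$, with centers $(t^a,\bmu^a)$. For signs $\varsigma_{a,l}=\pm1$, define the components
\begin{equation}\label{eq:bumps}
u_l(t;\bmu)=c_0h^s\sum_a\varsigma_{a,l}\,\varphi\Big(\frac{t-t^a}h,\frac{\bmu-\bmu^a}h\Big),\qquad l=1,\dots,N.
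\end{equation}
The supports are disjoint, so these maps belong to $\cU^s$ for a small $c_0=c_0(p,s)$. For small $\eps_0$ we can choose $h\asymp\eps^{1/s}$ with $c_0h^s\ge3\eps$. The number of signs is then $A\asymp N\eps^{-(p+1)/s}$.

Suppose that each of these $2^A$ maps has a model of size at most $W$, accurate on uniform grids. No output of the decoder can vanish identically, so $W\ge N$. Run the model at $\bmu^a$ for $\lceil t^a/\tau\rceil$ equal steps ending at $t^a$. The $l$-th output must have the sign $\varsigma_{a,l}$, and it is obtained with $B\le C/\tau$ network evaluations. Lemma \ref{lem:count} gives
\[
A\le CW\big(W/\tau+\log(2A)\big)\le CW^2/\tau+2CW\sqrt A.
\]
Hence $W\ge c\sqrt{\tau A}$. This proves (b) if the first term of $Q$ is the larger one. Since $W\ge N$, it also proves (b) if the second term is bounded by a constant.

\proofpart{iii}{Lower bound from the first step}
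It remains to treat the case $s>p+1$ and $4\eps/c_1\le\tau\le\eps^{1/s}$, where $c_1=c_1(p,s)\in(0,1)$ is fixed below. Then $h_0=(4\eps/(c_1\tau))^{1/(s-1)}$ lies in $[\tau,1]$. Choose $h\in[h_0,2h_0]$ with $1/h$ an integer, and tile $\cP$ by cubes of side $h$, with centers $\bmu^a$. Put
\[
u_l(t;\bmu)=c_1h^s\sin(t/h)\sum_a\varsigma_{a,l}\,\varphi\Big(0,\frac{\bmu-\bmu^a}h\Big),
\]
with $c_1$ so small that these maps lie in $\cU^s$ for all $h\le1$. As $\tau\le h$, we have $|u_l(\tau;\bmu^a)|\ge c_1\tau h^{s-1}/2\ge2\eps$. All $A=Nh^{-p}\asymp N(\tau/\eps)^{p/(s-1)}$ signs are thus recovered after a single step of length $\tau$. The argument of (ii), now with $B=S+2$, gives $W\ge c\sqrt A$ and completes the proof of (b).

\proofpart{iv}{The logarithmic term}
Take $\bu(t;\bmu)=c_N(t,t^2,\dots,t^N)\in\cU^s$, with $c_N>0$ small. A decoder of size at most $W$ has at most $2^W$ activation patterns. If $n<N$, its range therefore lies in at most $2^W$ affine hyperplanes. Every $t\in[0,1]$ is a node of a uniform grid with step at most $\tau$, so $\bu(t)$ is within $\eps$ of one of these hyperplanes.

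Write one of them as $\{\bx:\mathbf a\cdot\bx=b\}$ with $\sum_l|a_l|=1$. The polynomial $\mathbf a\cdot\bu(t)-b$ has a coefficient of modulus at least $c_N/N$. Suppose that it is bounded by $\eps$ on a subset of $[0,1]$ of measure $\lambda>0$. This set contains $N+1$ points at mutual distances at least $\lambda/(N+1)$, and Lagrange interpolation at these points bounds all coefficients by $C_N\eps\lambda^{-N}$. Hence $\lambda\le C_N\eps^{1/N}$, with a new constant. Summing over the hyperplanes gives $1\le2^WC_N\eps^{1/N}$, which is (c).
\end{proof}

\begin{remark}[Perfect embedding]
The maps \eqref{eq:bumps} have the exact latent representation $\bz=(\vartheta,\bzeta)=(t,t\bmu)$, with decoder $\bu(\vartheta;\bzeta/\vartheta)$ extended by zero. As they vanish for $t\le1/2$, the $C^1$ norm of this decoder is bounded independently of $\eps$. So the perfect embedding assumption of \cite{FFBM}, even with uniform constants, does not improve the term $\tau^{1/2}\eps^{-(p+1)/2}$ in the Lipschitz case.
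\end{remark}

\begin{remark}[Architecture]
Part (a) also holds for the ELU activation used in \cite{FFBM}. Indeed, $|A^{-1}\mathrm{ELU}(Ay)-\sigma(y)|\le1/A$ for all $y$. Each ReLU network is therefore a uniform limit, on the whole space, of ELU networks of the same size, and by the discrete Gronwall lemma the outputs \eqref{eq:ldm} converge uniformly over all grids. Also, all our networks can be evaluated sequentially while storing $O(N)$ numbers. Skip connections can thus be removed at the cost of a factor $O(N)$, which does not affect \eqref{eq:law}.
\end{remark}

\subsection{Stability}
The model of Proposition \ref{prop:sim} has very large weights and latent states, and we do not propose it as a numerical method. We now show that poor conditioning is shared by every model of comparable size, and we determine the optimal size when it is excluded. We perturb the latent steps as in the zero-stability analysis of \cite{FFBM}, while keeping the initial datum exact.

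\begin{definition}[Dynamic range]
An $(\eps,\tau)$-accurate model has \textit{dynamic range at most} $\varrho\ge1$ if there is $d>0$ with the following property. Whenever $\Phi$ is replaced by $\Phi+\mathbf d^k$ in \eqref{eq:ldm}, with $|\mathbf d^k|\le d$ and steps at most $\tau$, one has $|\bz^k|\le\varrho d$ and $|\bu(t_k;\bmu)-\Psi'(\bz^k)|\le2\eps$ for all $k$ and $\bmu$.
\end{definition}

\begin{theorem}\label{thm:stable}
In the setting of Theorem \ref{thm:main}, the following holds.
\begin{enumerate}[(a)]
\item Every $\bu\in\cU^s$ has an $(\eps,1)$-accurate model with $n=3p+2$, dynamics $\mathbf f=(0,1,\bmu)$, dynamic range at most $(C/\eps)^{N+1}$, and size at most $C\big(\sqrt N\,\eps^{-(p+1)/(2s)}+N\eps^{-1/s}\big)$.
\item For all $n$ and $\varrho$ there is $\bu\in\cU^s$ such that the size $W$ of any $(\eps,\tau)$-accurate model with latent dimension $n$ and dynamic range at most $\varrho$ satisfies
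\[
N\eps^{-(p+1)/s}\le CW\Big(W+n\log\frac{\varrho}{\tau\eps}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\bz=(\bc,\vartheta,\bzeta)$, $\Psi=(\Psi_0,0,0)$ and $d=\eps/4$. In a perturbed run, $|\bc^k-\bc^0|$, $|\vartheta^k-t_k|$ and $|\bzeta^k-t_k\bmu|$ are at most $t_kd$. For $t_k\ge\eps$ this gives $\vartheta^k\ge\eps/2$ and $|\bzeta^k/\vartheta^k-\bmu|\le\eps$. The decoder computes the projection $\tilde t$ of $\vartheta$ onto $[0,1]$, and the projection $\tilde\bmu$ onto $\cP$ of the approximation of $\bzeta/\vartheta$ given by Lemma \ref{lem:el}(b) with precision $\lceil\log_2(2/\eps)\rceil$. It returns
\[
\Psi_0'(\bc)+D(E(\tilde\bmu),\tilde t,\tilde\bmu),
\]
with $E$ and $D$ from Proposition \ref{prop:rec} for $\omega=1$. The second term is within $\eps$ of $\bv(\tilde t;\tilde\bmu)$. This in turn is within $C\eps$ of $\bv(t_k;\bmu)$, by Lipschitz continuity if $t_k\ge\eps$ and by \eqref{eq:v} otherwise. The states are bounded by $(5/\eps)^N+1$, and the size is $O(\cW(\eps,1))$, where $Q(\eps,1)\le2\eps^{-(p+1)/s}$. Dividing $\eps$ by a constant proves (a).

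(b) Suppose that every map \eqref{eq:bumps} has such a model of size at most $W$. Then $W\ge N$, and we may assume that $n\le2W$. Rescaling the latent variables does not change the size, so let $d=1$. The steps used to reach $t^a$ in part (ii) of the preceding proof are at least $\tau/4$. Hence rounding the state down to the lattice $(\tau/4)\Z^n$ after each step is an allowed perturbation. The rounded states lie in $Z=(\tau/4)\Z^n\cap[-\varrho,\varrho]^n$, and the final outputs still have the signs $\varsigma_{a,l}$, since $c_0h^s\ge3\eps$.

These signs are determined by the signs of two families of numbers. The first consists of the components of $\Psi'$ at the points of $Z$. The second consists of the differences between a coordinate of the result of one RK step and an element of $(\tau/4)\Z\cap[-\varrho,\varrho]$, for each $a$, each step of its grid, and each starting point in $Z\cup\{\Psi(0)\}$. There are at most $N(C\varrho/(\tau\eps))^{Cn}$ such numbers, each needing at most $S+1$ network evaluations. Lemma \ref{lem:count} and $\log N\le W$ give the inequality.
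\end{proof}

Fix $N$ and $n$, and let $\tau\ge\eps^{p+1}$. If the dynamic range is polynomial in $1/\eps$, part (b) forces a size of order at least $\eps^{-(p+1)/(2s)}$, which part (a) attains. If instead the size is $O(\eps^{-a})$ with $a<(p+1)/(2s)$, then in the worst case $\log\varrho$ is at least of order $\eps^{a-(p+1)/s}$.

\section{Conclusions}
We have determined the optimal size of a time-continuous LDM as a function of the tolerance, the step threshold and the smoothness of the solution map, assuming nothing beyond that smoothness. For $s\le p+1$, the size decreases like the square root of the threshold until it becomes logarithmic. For smoother problems and small thresholds, the first time step is the bottleneck. Accuracy on all nonuniform grids costs only a constant factor more than accuracy on uniform ones. Under a polynomial bound on the dynamic range, the optimal exponent in the Lipschitz case is half that of the dynamics network in \eqref{eq:old}.

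Several questions remain. We have not minimized the latent dimension, and the dependence on $N$ is shown to be sharp only when $\sqrt{NQ}$ dominates $\cW$. We have also not matched the lower bound on the dynamic range in the regime of small sizes, so the exact trade-off between size, threshold and conditioning is open there.

\appendix
\section{Additional proofs}\label{app}
\subsection{Proof of Lemma \ref{lem:el}}
(a) Start from $y_M=y$ and, for $i=M-1,\dots,0$, set
\[
q_i=(y_{i+1}-2^iw)/\gamma,\qquad b_i=\sigma(q_i+1)-\sigma(q_i),\qquad y_i=y_{i+1}-2^i\big(\sigma(q_i+w)-\sigma(q_i)\big).
\]
Inductively, $y_{i+1}/w$ is the remainder of $y/w$ modulo $2^{i+1}$. Hence either $q_i\ge0$ or $q_i\le-w\le-1$. In both cases $b_i$ is the $i$-th digit and $y_i=y_{i+1}-2^ib_iw$.

(b) The number $x=2^M(y/w+2^M)\in[0,2^{2M+1}]$ is the ratio of a linear function of $(y,w)$ to $2^Mw\ge1$. Apply (a), with $\gamma=1/3$ and $2M+2$ digits, to $x$, $x+1/3$ and $x+2/3$. At least two results are correct, and hence within $1$ of $x$. So is their median, and an affine map gives the result.

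(c) By \cite[Proposition 3]{Y17}, the product on $[-1,1]^2$ can be approximated within $2^{-3M}$ by a network of size $O(M)$. It suffices to rescale.

Finally, the $k$-th iterate of the tent map $1-|2x-1|$ equals $\dist(2^kx,2\Z)$ on $[0,1]$. We may assume that $a\in[-2\omega,0]$. Take the least $k$ with $2^k\omega\ge1+2\omega$, put $x=(t-a)/(2^k\omega)$, and multiply the result by $\omega$. \qed

\subsection{Proof of Lemma \ref{lem:enc}}
Let $g_l(\bmu)=(u_{0,l}(\bmu)+1)/\eps\in[0,2/\eps]$ for $l=1,\dots,N$. For shifts $\theta_0,\dots,\theta_{2p}\in[0,1)$ put $d_\iota(\bmu)=\min_l\dist(g_l(\bmu)+\theta_\iota,\Z)$. If $p+1$ of these functions vanish at one $\bmu$, then the corresponding $p+1$ shifts form a point in the image of a map $\bmu\mapsto(k_a-g_{l_a}(\bmu))_{a=0}^p$, with $k_a\in\Z$. There are countably many such maps. Each is Lipschitz from $\cP$ to $\R^{p+1}$, so its image is a null set. We can therefore choose the shifts so that at most $p$ of the $d_\iota$ vanish at any point. The median of the $d_\iota$ is then continuous and positive on $\cP$, hence at least some $\gamma>0$.

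The $\iota$-th output of $\Psi_0$ is obtained as follows. Compute the $N$ integers $\lfloor g_l+\theta_\iota\rfloor$ by Lemma \ref{lem:el}(a), with this $\gamma$ and $M_0=\lceil\log_2(2/\eps+1)\rceil$ digits each. Concatenate their digits into one integer, add $1/2$, and project onto $[0,2^{NM_0}]$. Note that $2^{M_0}\le5/\eps$. For every $\bmu$, at least $p+1$ outputs are computed correctly. From each of these, perturbed by at most $1/4$, Lemma \ref{lem:el}(a) with $\gamma=1/4$ recovers all the digits, and hence the numbers $\eps\lfloor g_l+\theta_\iota\rfloor-1$, which are within $\eps$ of $u_{0,l}(\bmu)$. The network $\Psi_0'$ returns their medians over $\iota$. Both networks have size $O(NM_0)$. \qed

\subsection{Proof of Lemma \ref{lem:count}}
Hidden units with no active incoming weight or bias can be deleted, so each network has at most $W$ of them. The weights then have $O(W^2)$ possible positions, and there are at most $(CW)^{2W}$ ways to select $W$ positions. Fix a selection, and regard its weights as a variable $\boldsymbol\theta\in\R^W$, with zero values allowed.

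The computation of one number in the list evaluates $\sigma$ at most $BW$ times. Once it is prescribed which of the earlier evaluations have a positive argument, the next argument, or the final result, is a polynomial in $\boldsymbol\theta$. Its degree is at most $BW$, because each network evaluation raises the degree by at most $W$. The sign pattern of the list is therefore determined by the signs of at most $a=A\,2^{BW+1}$ fixed polynomials.

Warren's theorem, in the form given in \cite[Corollary 2.1]{GJ}, states that $a\ge W$ polynomials of degree at most $k$ in $W$ real variables take at most $(8eka/W)^W$ sign patterns, zeros included. The total number of patterns is thus at most
\[
(CW)^{2W}\big(8eBA\,2^{BW+1}\big)^W\le2^{C'W(BW+\log(2A))},
\]
with $C'$ depending only on $p$. \qed

\end{document}
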